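# Polynomial Regret for Online Gradient Descent Beyond a Common Row Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber used Hoffman's bound to show that Online Gradient Descent (OGD) has logarithmic regret over a polytope on losses $g_t(C_tx)$ with strongly convex $g_t$, provided that the matrices $C_t$ share one row span, at least in expectation. We determine how far this condition can be relaxed. With $k$ possible row spans, the optimal worst-case regret of OGD is $T^{\gamma_k}$ up to a logarithmic factor, where $\gamma_k=(2^{k-1}-1)/(2^k-1)$. Thus two row spans cost $T^{1/3}$, three cost $T^{3/7}$, and no fixed finite family costs $\sqrt T$. The lower bound uses square losses on a cube. It holds for every step-size rule, including rules that see the current loss and take negative steps. The upper bound holds over every polytope, with step sizes that depend only on the sequence of row spans. For such step sizes we find the exact order of the regret, including the power of the logarithm, for every pair of distinct non-orthogonal subspaces and for online LASSO with almost every finite set of feature vectors.

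## 1 Introduction

Online Gradient Descent [10] performs one gradient step and one Euclidean projection per round. Its regret over $T$ rounds is $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex losses [4]. Between these classes lie the losses $g_t(C_tx)$ with strongly convex $g_t$, such as the square loss of linear regression. Such a loss is curved only along the row span of $C_t$.

Online Newton Step (ONS) [4] has logarithmic regret on these losses, but it maintains a $d\times d$ matrix. Garber [3] showed that over a polytope OGD suffices, as long as the row spans agree in expectation. He identified this agreement as the main obstacle to using Hoffman's bound online. When it fails, even with only two row spans, the best earlier guarantee for OGD that we know of is the generic $O(\sqrt T)$. This leaves the following question.

> *What does each additional row span cost Online Gradient Descent, when its step sizes are chosen as well as possible?*

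We show that the answer is given by the exponents

$$\gamma_k=\frac{2^{k-1}-1}{2^k-1}=\frac12-\frac1{2(2^k-1)},\qquad\text{that is,}\qquad 0,\ \tfrac13,\ \tfrac37,\ \tfrac7{15},\ \dots$$

For $k\ge2$, no step-size rule achieves regret $o(T^{\gamma_k})$ in the worst case, and an explicit rule achieves $O(T^{\gamma_k}(\ln T)^{1-\gamma_k})$.

The lower bounds rest on a recursion. A step that reduces the error in one subspace creates a new error in another, which then takes many rounds to remove. The upper bound controls the same effect by discarding part of the curvature collected on a subspace whenever a step disturbs it. Its potential is built from the distances used in [3], one for each sum of row spans.

The closest earlier lower bound is due to Streeter and McMahan [7], who observed that a single step size cannot serve both rare and frequent coordinates. Their construction has piecewise linear losses, non-increasing step sizes, and a dimension that grows with $T$. Meunier and Hendrickx [6] recently found the exact minimax regret of OGD under arbitrary adaptive step sizes for convex and for strongly convex losses, again in growing dimension. Neither work covers the intermediate regime studied here, in which the dimension, the polytope and the subspaces are fixed.

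Some of our ingredients have precedents. Gradients orthogonal to the learner's position appear in the adversaries of Abernethy et al. [1]. Scales related by repeated square roots appear in Sturm's error bounds for matrix inequalities [8]. Discarding old curvature is a familiar device in dynamic regret [9], where the exponent $1/3$ also occurs [2].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_W$ for the orthogonal projection onto a subspace $W$. The feasible set $\mathcal P\subset\mathbb R^d$ is convex and compact, with diameter $D$.

### 2.1 Online convex optimization preliminaries

Starting from $x_1\in\mathcal P$, OGD plays

$$x_{t+1}=\arg\min_{x\in\mathcal P}\|x-(x_t-\eta_t\nabla f_t(x_t))\|.$$

Its regret against $x^*\in\mathcal P$ is $\sum_{t=1}^T(f_t(x_t)-f_t(x^*))$, and its regret is the maximum of this sum over $x^*$. We write $e_t=x_t-x^*$.

Fix nonzero subspaces $S_1,\dots,S_k$ and let $\Pi_i=\Pi_{S_i}$. Round $t$ has a *type* $i_t\in[k]$, and $f_t$ depends only on $\Pi_{i_t}x$.

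**Definition 1.** A *step-size rule* chooses $\eta_t\in\mathbb R$ as a function of the types and losses of rounds $1,\dots,t$. It is *type-based* if $\eta_t\ge0$ is a function of $i_1,\dots,i_t$ alone. In both cases the function may depend on $T$, $\mathcal P$ and the subspaces.

A *square loss* of type $i$ is $f(x)=\frac12\|\Pi_i(x-z)\|^2$ with $\operatorname{dist}(z,\mathcal P)\le1$. It is $(D+1)$-Lipschitz over $\mathcal P$. For $v\in S_i$ with $\|v\|\le1$, the adversary *plays gradient $v$* by choosing $z=x_t-v$. Then $\nabla f_t(x_t)=v$ and

$$f_t(x_t)-f_t(x^*)=\langle v,e_t\rangle-\tfrac12\|\Pi_ie_t\|^2.\tag{1}$$

We also set $p_j=2-2^{1-j}=1/(1-\gamma_j)$.

### 2.2 Chains of row spans

**Definition 2.** A *chain* of length $h$ is a sequence of subspaces from the family, relabeled $S_1,\dots,S_h$, whose partial sums $W_j=S_1+\dots+S_j$ increase strictly from $W_0=\{0\}$. Its *blocks* are $B_j=W_j\cap W_{j-1}^\perp$, and we write $Q_j=\Pi_{B_j}$. The chain is *linked* if $S_j$ is not orthogonal to $B_{j-1}$ for any $2\le j\le h$. The *height* of the family is the greatest length of a chain.

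The height is at most $\min\{k,d\}$. Let $\mathcal L$ be the set of all sums of subspaces from the family, including $\{0\}$. For $W\in\mathcal L$, let $\operatorname{ht}(W)$ be the greatest length of a chain with sum $W$. If $U\subsetneq W$ are in $\mathcal L$, then every chain with sum $U$ extends to one with sum $W$. Hence $\operatorname{ht}(U)<\operatorname{ht}(W)$.

### 2.3 Hoffman's bound

**Lemma 1** (Hoffman [5]). For every polytope $\mathcal P$ and matrix $C$ there is $\sigma>0$ such that, for all $x,x^*\in\mathcal P$,

$$\sigma\operatorname{dist}\big(x,\{y\in\mathcal P:Cy=Cx^*\}\big)^2\le\|C(x-x^*)\|^2.$$

For a comparator $x^*$ and $W\in\mathcal L$, define

$$d_W(x)=\operatorname{dist}\big(x,\{y\in\mathcal P:\Pi_Wy=\Pi_Wx^*\}\big).$$

Note that $\|\Pi_W(x-x^*)\|\le d_W(x)$. When $\mathcal P$ is a polytope, apply Lemma 1 to each of the finitely many matrices obtained by stacking $\Pi_U$ on $\Pi_i$. This gives one $\sigma\in(0,1]$ such that, for all $U\in\mathcal L$, $i\in[k]$ and $x,x^*\in\mathcal P$,

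$$\sigma\, d_{U+S_i}(x)^2\le d_U(x)^2+\|\Pi_i(x-x^*)\|^2.\tag{2}$$

## 3 Informal Statement of Results and Examples

### 3.1 The cost of several row spans

We prove three results.

- For $k$ nested coordinate subspaces on a cube, every step-size rule has regret $\Omega(T^{\gamma_k})$ (Theorem 1).
- For every family with a linked chain of length $h\ge2$, every type-based rule started in the interior of $\mathcal P$ has regret $\Omega(T^{\gamma_h}(\ln T)^{1-\gamma_h})$ (Theorem 2).
- For every polytope and every family of height $h$, some type-based rule has regret $O(T^{\gamma_h}(\ln T)^{1-\gamma_h})$ (Theorem 3).

The exponents arise roughly as follows. Suppose that the adversary wants regret $\tau$ in each round, and that the error in $S_1$ has norm about $\sqrt\tau$. It plays a unit gradient $v\in S_1$ with $\langle v,e_t\rangle\approx\tau$. No step along $v$ reduces the squared error by more than about $\tau^2$, so this can go on for $1/\tau$ rounds.

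Now suppose that the next block holds an error of norm $\tau^{1/4}$. The adversary offers a gradient in $S_2$ that the learner must either follow or keep paying for. Following it restores the error in $S_1$ and uses up only a $\sqrt\tau$ fraction of the larger error. The game therefore lasts $T\approx\tau^{-3/2}$ rounds, and the regret is $\tau T\approx T^{1/3}$. Each further block adds another square root.

### 3.2 Examples

**Linear regression and LASSO.** Let $\mathcal P$ be an $\ell_1$ ball, let $x_1=0$, and let $f_t(x)=\frac12(\langle a_{i_t},x\rangle-y_t)^2$ with bounded labels. Type-based rules are those that look at the features and ignore the labels. For almost every choice of unit vectors $a_1,\dots,a_k\in\mathbb R^d$ with $h=\min\{k,d\}\ge2$, the best such rule has regret $\Theta(T^{\gamma_h}(\ln T)^{1-\gamma_h})$. Two feature vectors in the plane at an angle of $45^\circ$ already give $\Theta(T^{1/3}\ln^{2/3}T)$.

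**Stochastic data with several regimes.** Suppose that the data distribution changes arbitrarily over time, and that each covariance matrix is well conditioned on, and supported on, one of $k$ known subspaces. The case $k=1$ is the setting of [3]. Theorem 3 gives a bound polynomially smaller than $\sqrt T$ for every $k$.

### 3.3 Comparison with Online Newton Step

Square losses are exp-concave over $\mathcal P$, so ONS has regret $O(\log T)$ on all our hard instances [4]. In Theorem 1, moreover, every matrix $C_t$ is a coordinate projection and (2) holds with $\sigma=1$. The polynomial regret of OGD is caused by the disagreement between row spans, with no help from poor conditioning.

## 4 Polynomial Regret for OGD Without a Common Row Span

We first state the two lower bounds.

**Theorem 1** (all step-size rules). For every $k\ge2$ there are $\rho,c,T_0>0$ with the following property. Let $\mathcal P=[-\rho,\rho]^{2k}$, and let $S_j$ be the span of the first $2j$ coordinate vectors. For every $T\ge T_0$, every $x_1\in\mathcal P$ and every step-size rule, some sequence of square losses gives OGD regret at least $cT^{\gamma_k}$.

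**Theorem 2** (all linked chains). Let $\mathcal P$ be convex and compact, let $x_1$ be an interior point, and suppose that the family contains a linked chain of length $h\ge2$. There are $c,T_0>0$ such that, for every $T\ge T_0$ and every type-based rule, some sequence of square losses gives OGD regret at least $cT^{\gamma_h}(\ln T)^{1-\gamma_h}$.

Both proofs use one adversary, which needs room to rotate its gradients. Fix a linked chain of length $h$ in $\mathbb R^d$. Its *double* consists of the subspaces $\hat S_j=S_j\times S_j$ of $\mathbb R^{2d}$, with partial sums $\hat W_j=W_j\times W_j$ and blocks $\hat B_j=B_j\times B_j$. We keep the symbols $\Pi_j$ and $Q_j$ for the doubled projections.

**Lemma 2** (from a linked chain to nearly orthogonal gradients). There is $\kappa\in(0,1]$ such that the following hold for each $j\le h$.

1. $\|\Pi_ju\|\ge\kappa\|u\|$ for all $u\in\hat B_j$.
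2. For every $e\in\mathbb R^{2d}$ and $0\le\zeta\le\kappa\|\Pi_je\|$, there is a unit vector $v\in\hat S_j$ with $\langle v,e\rangle=\zeta$ and $\|Q_jv\|\ge\kappa$, and also $\|Q_{j-1}v\|\ge\kappa$ if $j\ge2$.

*Proof.* A vector of $\hat B_j$ that is orthogonal to $\hat S_j$ is orthogonal to $\hat W_j$, and so is zero. Thus $\Pi_j$ is injective on $\hat B_j$, which gives part 1.

The kernel of $Q_j$ meets $S_j$ in a proper subspace of $S_j$. For $j\ge2$ so does the kernel of $Q_{j-1}$, because the chain is linked. Choose a basis of $S_j$ consisting of unit vectors outside these kernels.

Write $e=(e',e'')$. If $\kappa$ is small enough, then for every $e$ some basis vector $a$ satisfies

$$\langle a,e'\rangle^2+\langle a,e''\rangle^2\ge\kappa^2\|\Pi_je\|^2.$$

Hence $v=(a\cos\phi,\,a\sin\phi)$ has $\langle v,e\rangle=\zeta$ for some $\phi$. Finally, $\|Q_lv\|=\|Q_la\|$ for every $l$. There are finitely many basis vectors, so decreasing $\kappa$ gives the remaining inequalities. ∎

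Define the constants

$$L=\frac3\kappa,\qquad K=L+4,\qquad \bar q=\frac{\kappa^2}{2K},\qquad \Lambda=\frac{(K+2)^2}{\kappa^2},\qquad c_0=\frac3{8\Lambda}.$$

Since $K\ge7$, we have $\bar q\le\kappa/4$, $(L+2)\bar q\le1$ and $\Lambda\bar q^2\le1/2$. For a small parameter $\tau>0$, let $r_j=\tau^{2^{-j}}$. Then $r_0=\tau$ and $r_j^2=r_{j-1}$.

We describe the adversary through its effect on an error vector $e\in\mathbb R^{2d}$. In a *move* of type $j$, the adversary names a unit vector $v\in\hat S_j$, the learner names a step $s\in\mathbb R$, and $e$ becomes $e-sv$.

To accommodate projection onto a cube, we fix $\delta\in(0,1]$ and allow a move of type $j$ to end with a *clipping*. A clipping replaces some components $Q_le$, each with $l\le j$ and norm at least $\delta$, by other vectors of $\hat B_l$ of norm at least $\delta$.

> **Algorithm 1: The adversary**
>
> **Push($j$).** Let $q=\|Q_je\|$, and choose $v$ from Lemma 2 with $\langle v,e\rangle=Kq^2$. Make moves of type $j$ with this fixed $v$ until the sum $s$ of their steps satisfies $|s|\ge Lr_{j-1}$, or a clipping occurs.
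>
> **Clear($j$).** If $j=0$, return. Otherwise call Clear($j-1$). Then, while $\|Q_je\|>r_j$, call Push($j$) followed by Clear($j-1$).

**Lemma 3** (from one error to many costly rounds). Suppose that $(L+1)r_h\le\delta$, and that $\|Q_je\|\le\bar q$ at every call to Push($j$), for every $j$.

1. The vector $v$ required by Push exists, and each move of type $j$ starts from a state with $\langle v,e\rangle-\frac12\|\Pi_je\|^2\ge2\tau$.
2. A call to Clear($j$) that starts with $\|Q_je\|\ge2r_j$ cannot finish in fewer than $c_0^j\tau^{-p_j}$ moves.

*Proof.* A move of type $l$ leaves all blocks above $l$ unchanged. By induction, Clear($j$) returns with $\|Q_le\|\le r_l$ for all $l\le j$. Since $r_h\le1/2$, we have $r_{l-1}\le r_l/2$. At the start of Push($j$) we have $q>r_j$, and therefore

$$\|\Pi_{\hat W_{j-1}}e\|\le2r_{j-1}\le2q^2.\tag{3}$$

*Part 1.* By (3) and Lemma 2, $\|\Pi_je\|\ge\kappa q-2q^2\ge\kappa q/2$. Hence $Kq^2\le\kappa^2q/2\le\kappa\|\Pi_je\|$, so $v$ exists.

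Each move of the push starts from a state $e-sv$ with $|s|<Lr_{j-1}\le Lq^2$. In that state,

$$\langle v,e-sv\rangle\ge(K-L)q^2=4q^2,\qquad \|\Pi_j(e-sv)\|\le q+(L+2)q^2\le2q.$$

The quantity in part 1 is thus at least $2q^2\ge2\tau$.

*Part 2.* Since $v\in\hat W_j$, inequality (3) gives

$$(K-2)q^2\le\langle Q_jv,Q_je\rangle\le(K+2)q^2.\tag{4}$$

Consider a push that ends in a state $e'$ with $q':=\|Q_je'\|<2r_j$. Because $2r_j\le\delta$, block $j$ was not clipped, so $Q_je'=Q_je-sQ_jv$. Minimizing over all real $s$ gives

$$q'^2\ge q^2-\frac{\langle Q_jv,Q_je\rangle^2}{\|Q_jv\|^2}\ge q^2(1-\Lambda q^2).$$

Since $\Lambda q^2\le1/2$, it follows that

$$q'^{-2}\le q^{-2}+2\Lambda.\tag{5}$$

If $j\ge2$, such a push also restores the error in block $j-1$. First, $|s|\ge Lr_{j-1}$ holds even if the push ended with a clipping. In that case some block $l<j$ grew from norm at most $r_l$ to norm at least $\delta$, so $|s|\ge\delta-r_l\ge Lr_{j-1}$. Consequently,

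$$\|Q_{j-1}e'\|\ge\min\{\delta,\ \kappa|s|-r_{j-1}\}\ge2r_{j-1}.\tag{6}$$

Now take a call to Clear($j$) that starts with $\|Q_je\|\ge2r_j$ and finishes. Consider its last loop test at which $\|Q_je\|\ge2r_j$. Every later Push($j$) in this call satisfies (5). Together these pushes raise $\|Q_je\|^{-2}$ from at most $1/(4r_j^2)$ to at least $1/r_j^2$. Their number is therefore at least $3/(8\Lambda r_j^2)=c_0/r_{j-1}$.

Each of these pushes contains a move. For $j\ge2$, each is followed by a call to Clear($j-1$) that starts from a state satisfying (6). By induction, the number of moves is at least

$$\prod_{l=1}^j\frac{c_0}{r_{l-1}}=c_0^j\tau^{-p_j}.\qquad∎$$

**Proof of Theorem 1.** Up to a permutation of coordinates, the family is the double of the chain of nested coordinate subspaces of $\mathbb R^k$. This chain is linked, and the doubled blocks are coordinate planes. Set $\rho=\bar q/2$ and $\delta=\rho/2$, and define $\tau$ by $c_0^k\tau^{-p_k}=T$. For large $T$ we have $(L+1)r_k\le\delta$.

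Choose $x^*\in\hat B_k$ with $\|x^*\|=2r_k$ and $\langle x^*,x_1\rangle\le0$. Then $\|x^*\|\le\rho/2$, so $x^*\in\mathcal P$, and $\|Q_ke_1\|\ge2r_k$. Run Clear($k$), realizing each move by playing gradient $v$.

Every $x\in\mathcal P$ satisfies $\|Q_j(x-x^*)\|\le\sqrt2\rho+\rho/2\le\bar q$. Projection onto the cube acts coordinatewise, so after a step of type $j$ it can change only blocks $l\le j$. If it changes a block of the iterate, that block has a coordinate of absolute value at least $\rho$ both before and after the projection. The corresponding block of the error then has norm at least $\rho-\|x^*\|\ge\delta$ at both times. Hence every nontrivial projection is a clipping, and Lemma 3 applies.

The call lasts at least $T$ rounds. By (1), its first $T$ rounds give regret at least

$$2\tau T=2c_0^{k(1-\gamma_k)}\,T^{\gamma_k}.\qquad∎$$

This proof places no restriction on how the steps are chosen. It applies even if the learner is told $x^*$. It also applies to every realization of a randomized rule, provided that the adversary observes the iterates.

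We turn to Theorem 2. Only the types $1,\dots,h$ of the linked chain will be used. Choose $\rho\in(0,1]$ such that $\mathcal P$ contains the ball of radius $\rho$ about $x_1$. Define $\bar\eta$ by

$$3\sqrt{\bar\eta}=\min\{\bar q,\ \rho/h\},$$

and call a round *large* if $\eta_t>\bar\eta$.

Fix a type-based rule. Let $R$ be the maximum of $1$ and its worst-case regret on $T$ square losses. The regret against any $x^*$ on a shorter sequence is also at most $R$, because rounds with $z=x^*$ contribute nonnegative regret and can be appended.

**Lemma 4** (from small regret to moderate steps). There are $A\ge1$ and $\varepsilon\in(0,1]$, independent of $T$ and of the rule, with the following property. Consider a type sequence of length at most $T$ in which every large round, except possibly the final round, is followed by a round of the same type.

1. At most $AR$ rounds are large.
2. If there are at least $n\ge AR$ rounds of type $h$, then fewer than $n/4$ of the first $n$ of them have $\eta_t\le\varepsilon/n$.

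*Proof.* The type sequence determines the step sizes, so we may test them on any square losses of these types.

*Part 1.* Take $x^*=x_1$ and fix unit vectors $a_i\in S_i$. Let $z_t=x^*-\xi_ta_{i_t}$, with independent uniform signs $\xi_t$. The expected regret against $x^*$ is

$$\tfrac12\sum_t\mathbb E\|\Pi_{i_t}e_t\|^2\le R.$$

We claim that, for some constant $\beta\in(0,\rho/4]$, every large round $t$ of type $i$ satisfies $\max\{\|\Pi_ie_t\|,\|\Pi_ie_{t+1}\|\}\ge\beta$.

Suppose that both norms are below $\beta$. The gradient is $v=\Pi_ie_t+\xi_ta_i\in S_i$, and $\|v\|\le2$. For the feasible point $y=x^*-\rho\xi_ta_i$ we have

$$\langle v,x_t-y\rangle\ge\rho-2\beta\ge\rho/2,\qquad \Delta:=\langle v,x_t-x_{t+1}\rangle\le4\beta.$$

The projection satisfies $\langle x_t-\eta_tv-x_{t+1},\,u-x_{t+1}\rangle\le0$ for all $u\in\mathcal P$. Taking $u=x_t$ gives $\|x_t-x_{t+1}\|^2\le\eta_t\Delta$. Taking $u=y$ then gives $\langle v,x_{t+1}-y\rangle\le D\sqrt{\Delta/\eta_t}$. Hence

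$$\rho/2\le4\beta+2D\sqrt{\beta/\bar\eta},$$

which is false for small enough $\beta$. This proves the claim.

If $M$ rounds are large, the claim and the hypothesis on the sequence give $(M-1)\beta^2\le2\sum_t\|\Pi_{i_t}e_t\|^2$. Taking expectations, $M\le1+4R/\beta^2$. Part 1 follows for any $A\ge1+4/\beta^2$.

*Part 2.* Cut the sequence after its $n$-th round of type $h$. Choose unit vectors $u\in B_h$ and $a\in S_h$ with $\lambda=\langle a,u\rangle>0$. Set

$$\nu=\lambda\rho/64,\qquad \varepsilon=\lambda\nu/2,\qquad x^*=x_1-\nu u.$$

Play the following gradients:

- $a$ in rounds of type $h$ with $\eta_t\le\varepsilon/n$;
- $\Pi_ie_t$ in rounds of type $i<h$ that are not large;
- $0$ in all other rounds.

For $i<h$ we have $\Pi_ie_t=\Pi_i(x_t-x_1)$. Since $\bar\eta\le1$, rounds of the second kind do not increase $\|x_t-x_1\|$. Thus $\|x_t-x_1\|\le\varepsilon$ throughout, the projection is never active, and $\|e_t\|\le2\nu$.

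By (1), rounds of the three kinds contribute regret at least $\lambda\nu/2-2\nu^2$, $0$ and $-2\nu^2$, respectively. By part 1, at most $2n$ rounds are of the first or third kind. If at least $n/4$ are of the first kind, then

$$R\ge n\lambda\nu/8-4n\nu^2\ge n\lambda\nu/16.$$

This contradicts $n\ge AR$ once $A>16/(\lambda\nu)$. ∎

**Proof of Theorem 2.** Set

$$c_1=\frac{\varepsilon(1/2-\gamma_h)}8,\qquad c_2=\frac{c_1c_0^{h-1}}{8L},\qquad \tau=\Big(\frac{c_2\ln T}T\Big)^{1-\gamma_h},$$

and write $r=r_{h-1}=(c_2\ln T/T)^{1/(2^h-1)}$. We show that $R\ge\tau T/(2+3A)$ for large $T$, which proves the theorem. We may assume that $R\le\tau T$.

*The construction.* Run two copies of OGD from $x_1$ on a common type sequence, both with comparator $x^*=x_1$. They use the same step sizes. Their errors form a vector $e\in\mathbb R^{2d}$, initially zero. A vector $v\in\hat S_j$ with $\|v\|\le1$ specifies a gradient for each copy, and (1) in the doubled space gives the sum of their regrets in that round. The total over all rounds is at most $2R$.

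Fix a unit vector $a\in\hat S_h$ with $\|Q_{h-1}a\|\ge\kappa$. The adversary repeats the following *cycle*.

1. In rounds of type $h$, play gradient $a$ until $e$ has moved by exactly $Lr$, shortening the last gradient as needed.
2. Call Clear($h-1$), and then replace $a$ by $-a$.

There is one exception. Whenever the chosen type produces a large round, the adversary plays gradient $0$ and chooses the same type again. Thus Lemma 4 applies to the resulting type sequence. Play stops after $T$ rounds or after $n^*=\lceil\sqrt T\rceil$ rounds of type $h$, whichever comes first.

*The projection is never active.* We show by induction that every block of $e$ has norm at most $3\sqrt{\bar\eta}$, even before projection.

Because the sign of $a$ alternates, $\|Q_he\|\le Lr$ at all times. Each cycle starts with $\|Q_le\|\le r_l$ for $l<h$. Hence $\|e\|\le(2L+2)r$ during its first stage, which is small enough for large $T$.

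During Push($j$), the accumulated step $s$ lies in $[0,Lr+\bar\eta]\subseteq[0,2\bar\eta]$. Blocks above $j$ do not change, and blocks below $j$ have norm at most $r+2\bar\eta\le3\bar\eta$. For block $j$, inequality (4) gives

$$\|Q_j(e-sv)\|^2\le q^2-2sq^2+s^2.$$

The right side is at most $q^2$ if $q^2\ge\bar\eta$, and at most $5\bar\eta$ otherwise. This completes the induction.

Since $e\in\hat W_h$, we get $\|e\|\le\rho$, so neither copy is ever projected. Every block also has norm at most $\bar q$. Thus Lemma 3 applies with $\delta=1$ and no clippings.

*Play lasts $T$ rounds.* The first stage of a cycle ends with $\|Q_{h-1}e\|\ge\kappa Lr-r=2r$. By Lemma 3, each completed cycle takes at least $c_0^{h-1}\tau^{-p_{h-1}}$ rounds.

Suppose that play stops early, after $n^*$ rounds of type $h$. Let $\Sigma$ be the sum of $\min\{\eta_t,Lr\}$ over those rounds of type $h$ that are not large. Put $n_0=\max\{8AR,1/r\}$. For large $T$ we have $n_0\le T^{\gamma_h}\ln T$, because $R\le\tau T$ and $1/(2^h-1)\le\gamma_h$.

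Let $n\in[n_0,n^*]$ be a power of two. By Lemma 4, at least $n/2-n/4-n/8=n/8$ of the type-$h$ rounds numbered $n/2+1,\dots,n$ have $\varepsilon/n<\eta_t\le\bar\eta$. Since $\varepsilon/n\le Lr$, these rounds contribute at least $\varepsilon/8$ to $\Sigma$. There are at least $(1/2-\gamma_h-o(1))\log_2T$ such values of $n$. Therefore $\Sigma\ge c_1\ln T$ for large $T$.

One cycle contributes at most $2Lr$ to $\Sigma$, so at least $c_1\ln T/(4Lr)$ cycles are completed. As $\tau^{-p_{h-1}}/r=\tau^{-p_h}$, they take at least

$$\frac{c_1c_0^{h-1}\ln T}{4L}\,\tau^{-p_h}=2T$$

rounds. This is a contradiction.

*The regret.* At most $AR$ rounds are large, and each contributes at least $-1/2$. At most $n^*$ other rounds have type $h$, and each contributes at least $-O(r)$. By Lemma 3, every remaining round contributes at least $2\tau$. Hence

$$2R\ge2\tau(T-n^*-AR)-AR/2-O(n^*r).$$

Here $n^*=o(T)$ and $n^*r=O(T^{1/2-1/(2^h-1)}\ln T)=o(\tau T)$. It follows that $(2+3A)R\ge\tau T$ for large $T$. ∎

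## 5 A Matching Upper Bound over Every Polytope

We prove the upper bound in the stochastic model of [3], with the single row span replaced by a family. Throughout this section $\mathcal P$ is a polytope, $h$ is the height of the family, and $\sigma$ is the constant in (2).

**Assumption 1.** The types $i_1,\dots,i_T$ are arbitrary and fixed. The losses are $f_t(x)=g_t(C_tx)$, where the pairs $(g_t,C_t)$ are independent and satisfy the following.

1. $g_t$ is differentiable and $\alpha_1$-strongly convex over $C_t\mathcal P$.
2. The rows of $C_t$ lie in $S_{i_t}$, and $\mathbb E[C_t^\top C_t]\succeq\alpha_2\Pi_{i_t}$.
3. $\mathbb E\|\nabla f_t(x)\|^2\le G^2$ for every $x\in\mathcal P$.

Let $\alpha=\alpha_1\alpha_2$ and $\mu_W=\alpha\sigma^{\operatorname{ht}(W)}$. For an integer $N\ge1$, define $b_j=N^{2^{-j}}$ and $w_j=N^{1-2^{1-j}}$. Then $w_1=1$ and

$$w_{j+1}=w_jb_j=N/b_j.\tag{7}$$

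The rule below keeps $N$ *tokens*, each of which is a subspace in $\mathcal L$. A token $W$ represents curvature $\mu_W$ collected along $W$.

> **Algorithm 2: Step sizes for several row spans**
>
> Initially all $N$ tokens equal $\{0\}$. In a round of type $i$:
>
> 1. **Promote.** If some token does not contain $S_i$, take one largest such token $U$ and replace it by $V=U+S_i$.
> 2. **Step.** Set $1/\eta_t$ to the sum of $\mu_W$ over the tokens $W\supseteq S_i$. Let $m$ be the number of these tokens.
> 3. **Discard.** For each nonzero $W\not\supseteq S_i$ that occurs as $n$ tokens, keep $\lfloor n/(1+b_{\operatorname{ht}(W)}/m)\rfloor$ of them and reset the others to $\{0\}$.

The tokens remain totally ordered by inclusion. Indeed, every token strictly larger than $U$ contains $S_i$ and hence contains $V$. The rule is therefore well defined, and distinct token values have distinct heights. Its state consists of at most $h$ nonzero elements of $\mathcal L$ and their multiplicities. For $h=1$ it gives $\eta_t=1/(\alpha\sigma\min\{t,N\})$.

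**Theorem 3.** Under Assumption 1, let $T\ge3$ and $N=\lceil(T/\ln T)^{1-\gamma_h}\rceil$. From any $x_1\in\mathcal P$, OGD with the step sizes of Algorithm 2 satisfies

$$\max_{x^*\in\mathcal P}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\le\frac{3\cdot10^h\,G^2}{\alpha\,\sigma^{2h-1}}\;T^{\gamma_h}(\ln T)^{1-\gamma_h}.$$

The proof needs two lemmas. Assign to round $t$ the charge $\chi_t=1/N$ if it has no promotion. Otherwise assign $\chi_t=\ell w_\ell/m$, where $\ell=\operatorname{ht}(V)$.

**Lemma 5** (from Hoffman's bound to charges). The expected regret against any $x^*\in\mathcal P$ is at most $\frac{G^2}{2\alpha\sigma^{2h-1}}\sum_t\chi_t$.

*Proof.* Let $\Phi_t=\frac12\sum_W\mu_Wd_W(x_t)^2$, where the sum runs over the tokens at the start of round $t$. Then $\Phi_1=0$ and $\Phi_{T+1}\ge0$. Write $i=i_t$ and $\nabla_t=\nabla f_t(x_t)\in S_i$. We bound the change in the potential in three parts.

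First consider a promotion. Since $\mu_V\le\sigma\mu_U$ and $\mu_U\le\alpha$, inequality (2) shows that it raises the potential at $x_t$ by at most $\frac\alpha2\|\Pi_ie_t\|^2$.

Next consider a token $W\supseteq S_i$ after the promotion, and let $y$ attain $d_W(x_t)$. Since $\nabla_t\in W$, we have $\langle\nabla_t,x_t-y\rangle=\langle\nabla_t,e_t\rangle$. Projection onto $\mathcal P$ does not increase the distance to $y$, so

$$d_W(x_{t+1})^2\le d_W(x_t)^2-2\eta_t\langle\nabla_t,e_t\rangle+\eta_t^2\|\nabla_t\|^2.$$

By the choice of $\eta_t$, these tokens together change the potential by at most $-\langle\nabla_t,e_t\rangle+\frac{\eta_t}2\|\nabla_t\|^2$.

Finally consider a nonzero $W\not\supseteq S_i$ that occurs as $n\le N$ tokens. Its height $j$ satisfies $1\le j<\ell$. Let $\theta=b_j/m$. From $d_W(x_{t+1})\le d_W(x_t)+\eta_t\|\nabla_t\|$ and Young's inequality,

$$\frac n{1+\theta}\,d_W(x_{t+1})^2\le n\,d_W(x_t)^2+\frac n\theta\,\eta_t^2\|\nabla_t\|^2.$$

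We have $\mu_W\le\alpha\sigma$ and $\eta_t\le1/(\alpha\sigma^hm)$. By (7), the contribution of $W$ after discarding therefore exceeds its previous contribution by at most

$$\frac{w_{j+1}\|\nabla_t\|^2}{2\alpha\sigma^{2h-1}m}.$$

There is at most one such $W$ for each height $j$. In a round without promotion there is none, and $m=N$.

Add the three parts, using $\eta_t\le w_1/(\alpha\sigma^{2h-1}m)$ and $w_1+\dots+w_\ell\le\ell w_\ell$. This gives

$$\langle\nabla_t,e_t\rangle-\frac\alpha2\|\Pi_ie_t\|^2\le\Phi_t-\Phi_{t+1}+\frac{\|\nabla_t\|^2}{2\alpha\sigma^{2h-1}}\,\chi_t.$$

Strong convexity gives $f_t(x_t)-f_t(x^*)\le\langle\nabla_t,e_t\rangle-\frac{\alpha_1}2\|C_te_t\|^2$. The pair $(g_t,C_t)$ is independent of $x_t$, so $\mathbb E\|C_te_t\|^2\ge\alpha_2\mathbb E\|\Pi_ie_t\|^2$ and $\mathbb E\|\nabla_t\|^2\le G^2$. The charges are deterministic. Taking expectations and summing over $t$ proves the lemma. ∎

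**Lemma 6** (the total charge). For every type sequence,

$$\sum_{t=1}^T\chi_t\le\frac TN+\frac{10^{h+1}}9\,w_h\ln(1+N).$$

*Proof.* Rounds without promotion leave the tokens unchanged and contribute at most $T/N$. To handle the others, let $m_j$ be the number of tokens of height at least $j$, and set

$$\Psi=\sum_{j=1}^h10^jw_j\ln(1+m_j).$$

This quantity starts at $0$ and never exceeds the second term of the claimed bound. It suffices to show that a round with a promotion raises $\Psi$ by at least $\chi_t$.

After the promotion, the tokens containing $S_i$ are exactly those of height at least $\ell$. Thus $m_\ell$ rises from $m-1$ to $m$, and $\ln(1+m_\ell)$ rises by at least $1/(2m)$. For $j>\ell$, the count $m_j$ does not change.

For $j<\ell$, let $m_j'$ be the count at the end of the round. Promotion does not decrease $m_j$. Discarding rounds down at most $\ell-j$ of the multiplicities counted by $m_j$, and $b_l\le b_j$ for $l\ge j$. Therefore

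$$m_j'\ge\frac{m_j}{1+b_j/m}-(\ell-j),\qquad m_j'\ge m.$$

These inequalities imply

$$\ln\frac{1+m_j}{1+m_j'}\le\ln\Big(1+\frac{b_j}m\Big)+\ln\Big(1+\frac{\ell-j}m\Big)\le\frac{(1+\ell-j)\,b_j}m.$$

By (7), $w_jb_j\le w_\ell$. The increase in $\Psi$ is therefore at least

$$\frac{10^\ell w_\ell}m\Big(\frac12-\sum_{s\ge1}(1+s)10^{-s}\Big)\ge\frac{10^\ell w_\ell}{4m}\ge\chi_t.\qquad∎$$

**Proof of Theorem 3.** The choice of $N$ gives

$$T/N\le T^{\gamma_h}(\ln T)^{1-\gamma_h},\qquad w_h\le2(T/\ln T)^{\gamma_h},\qquad \ln(1+N)\le2\ln T.$$

The middle inequality uses $(1-\gamma_h)(1-2^{1-h})=\gamma_h$. By Lemma 6, $\sum_t\chi_t\le5\cdot10^h\,T^{\gamma_h}(\ln T)^{1-\gamma_h}$. Lemma 5 completes the proof. ∎

### 5.1 Applications of Theorems 1–3

Square losses satisfy Assumption 1 with $\alpha_1=\alpha_2=1$ and $G=D+1$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** Let $\mathcal P$ be a polytope with interior point $x_1$. Suppose that the family has height $h\ge2$ and contains a linked chain of length $h$. Then the optimal worst-case regret of type-based OGD on square losses is $\Theta(T^{\gamma_h}(\ln T)^{1-\gamma_h})$.

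**Two row spans.** Two distinct non-orthogonal subspaces can be ordered so that $S_2\not\subseteq S_1$, and they then form a linked chain. The optimal type-based regret for this pair is $\Theta(T^{1/3}\ln^{2/3}T)$, however small the angle between them. In any family, a type-based rule with an interior starting point can have logarithmic regret only if every two row spans are equal or orthogonal.

**Finitely many feature vectors.** Let $S_i=\operatorname{span}(a_i)$ and $h=\min\{k,d\}$. Given $a_1,\dots,a_{j-1}$ with $2\le j\le h$, the conditions $a_j\notin W_{j-1}$ and $a_j\not\perp B_{j-1}$ exclude only two proper subspaces of $\mathbb R^d$. Hence, for almost every choice of features, the first $h$ of them form a linked chain of greatest length. This proves the rate stated in Section 3.2.

**Arbitrary step sizes.** A family of $k$ subspaces has height at most $k$. Theorems 1 and 3 thus identify $\gamma_k$ as the exact worst-case exponent over all step-size rules. For $k\ge2$, the two bounds differ by a factor of order $(\ln T)^{1-\gamma_k}\le\ln^{2/3}T$. We have not determined whether rules that inspect the losses can remove this factor, and we have not optimized the dependence of the constants on $h$ and $\sigma$.
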